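# The domination number of class cover catch digraphs as a two-sample statistic in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wierman and Xiang (2008) showed that, on the line, the limiting domination number of a class cover catch digraph is largest when the two classes have the same density, and they proposed a two-sample test on this basis. Their argument depends on an exact formula that is unavailable for multivariate data. We prove their inequality, in strict form and for arbitrary densities, in every sufficiently high dimension whenever the covered class is not the larger one. We also prove it in every dimension once the ratio of the sample sizes exceeds an absolute constant. The deficit is comparable to the Henze–Penrose divergence, with dimension-free constants, so the resulting test is consistent against all pairs of distinct densities. The proof also gives an explicit formula for the high-dimensional limit of the normalized domination number.

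## 1. Introduction

The class cover problem asks for a smallest family of balls that contains one class of observations and excludes another. Let $\mathcal X=\{X_1,\dots,X_n\}$ and $\mathcal Y=\{Y_1,\dots,Y_m\}$ be independent i.i.d. samples from densities $f_X$ and $f_Y$ on Euclidean space $\mathbf R^d$, and let $R(x)$ be the distance from $x$ to $\mathcal Y$. The *class cover catch digraph* (CCCD) has vertex set $\mathcal X$, with an arc from $x$ to $x'\ne x$ when $|x-x'|<R(x)$.

A set of vertices *dominates* its members and their out-neighbors. The *domination number* $\Gamma(H)$ of a digraph $H$ is the least size of a set that dominates every vertex. For the CCCD we write $\Gamma_{n,m}$. It counts the balls in a minimum class cover, and so measures the complexity of the classifiers of Priebe et al. (2003).

For uniform data on an interval, the distribution of $\Gamma_{n,m}$ is due to Priebe et al. (2001), the strong law to DeVinney and Wierman (2002), and the central limit theorem to Xiang and Wierman (2009). Our starting point is the following result of Wierman and Xiang (2008).

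**Theorem 1.** *Let $d=1$, let $f_X$ and $f_Y$ be continuous densities on a compact interval, and let $m/n\to r\in(0,\infty)$. Then, almost surely,*

$$\lim_{n\to\infty}\frac{\Gamma_{n,m}}n=\int g_1\Big(r\frac{f_Y}{f_X}\Big)f_X\le g_1(r),\qquad g_1(r)=\frac{r(12r+13)}{3(r+1)(4r+3)}.$$

Thus identically distributed classes need the most balls, and Wierman and Xiang suggested using this to test $f_X=f_Y$. Their inequality is Jensen's, with the concavity of $g_1$ read off from its formula.

Ceyhan et al. (2021) extended the law of large numbers to $d\ge2$ by subadditivity. That method produces a function $g_d$ but does not identify it. To our knowledge, neither the concavity of $g_d$ on any interval nor the inequality of Theorem 1 has been proved for any $d\ge2$. Domination tests for multivariate data have instead used other, more tractable digraphs (Ceyhan and Priebe, 2005). One obstacle is that a new $X$-point is both a point to be covered and a ball to cover with. It can raise or lower $\Gamma_{n,m}$, and it can alter an optimal cover far away.

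## 2. Results and proof sketch

Suppose throughout that $m/n\to r\in(0,\infty)$. By Lemma 1 below, for all densities,

$$\frac{\Gamma_{n,m}}n\to G_d(r;f_X,f_Y)\equiv\int_{\{f_X>0\}}g_d\Big(r\frac{f_Y}{f_X}\Big)f_X\quad\text{in probability}.$$

**Theorem 2.** *There are absolute constants $d_0$, $r_0$ and $c,C>0$ with the following property. Suppose that $d\ge d_0$ and $r\ge1$, or that $d\ge 1$ and $r\ge r_0$. Then, for all densities $f_X,f_Y$ on $\mathbf R^d$,*

$$c\int\frac{(f_X-f_Y)^2}{f_X+rf_Y}\;\le\; g_d(r)-G_d(r;f_X,f_Y)\;\le\; C\int\frac{(f_X-f_Y)^2}{f_X+rf_Y}.$$

*In particular, $G_d(r;f_X,f_Y)\le g_d(r)$, with equality if and only if $f_X=f_Y$ almost everywhere.*

Up to a factor depending on $r$, this integral is the divergence that Henze and Penrose (1999) obtained for the multivariate runs test.

Let $\Gamma^\pi_{n,m}$ be the domination number after a uniformly random permutation of the $n+m$ class labels.

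**Corollary 1.** *Fix $\alpha\in(0,1)$, and reject $f_X=f_Y$ when $P(\Gamma^\pi_{n,m}\le\Gamma_{n,m}\mid\mathcal X,\mathcal Y)\le\alpha$. This test has level $\alpha$. Under the conditions of Theorem 2, its power tends to one for every pair of distinct densities.*

**Proof.** The level follows from exchangeability. Under an alternative, Lemma 1 and Theorem 2 give $P(\Gamma^\pi_{n,m}\le\Gamma_{n,m})\to0$. □

**Remark 1.** For testing, the condition $r\ge1$ is no restriction, since the smaller sample can be called $\mathcal X$. When $d<d_0$, a consistent test is obtained by retaining a suitable fixed fraction of $\mathcal X$.

We also find the counterpart of the formula for $g_1$ as $d\to\infty$.

**Theorem 3.** *For $r\ge1/2$,*

$$\lim_{d\to\infty}g_d(r)=\Big(1-\frac1k\Big)^2+2r\Big(k-1-\log\frac{2k}{k+1}\Big),$$

*where $k>1$ is the unique solution of*

$$\frac{2k^2(k-1)}{k+1}=a\,e^{-a(1-k^{-2})},\qquad a=\frac1r. \tag{1}$$

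For equal sample sizes the limit is $0.548\ldots$, compared with $g_1(1)=0.595\ldots$.

**Proof sketch.** Put $\gamma_d(a)=a\,g_d(1/a)$. Theorem 2 amounts to showing that $\gamma_d$ lies below its tangent at $1/r$, with a quantitative margin.

As $d\to\infty$, the CCCD converges locally to a random directed tree. In Section 3.2 we show that, for $a\le2$, the cost of adding the root of this tree does not depend on boundary conditions. Solving a differential equation then gives an explicit, strictly concave limit $\gamma_\infty$.

Convergence to a concave function does not make any $\gamma_d$ concave, so we need to control derivatives uniformly in $d$. At $a=1$ the limiting tree is supercritical. However, one elementary reduction makes it subcritical (Section 3.3), and the reduced components remain small in large finite dimensions (Section 3.4). This bounds the third derivative (Section 3.5), so $\gamma_d\to\gamma_\infty$ in $C^2$ on an interval extending beyond $1$. Cruder bounds handle larger $a$ (Section 3.6).

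**Remark 2.** Several tools come from earlier work. The tree is built on the Poisson weighted infinite tree (Aldous and Steele, 2004), and branching approximations in high dimensions appear in Penrose (1996). The recursion for domination on trees is classical (cf. Cockayne et al., 1975). Leaf removal goes back to Karp and Sipser (1981). Zhao et al. (2015) and Habibulla et al. (2015) studied it for dominating sets of uncorrelated random graphs and digraphs by mean-field methods.

## 3. Detailed proof

Two vertices are *adjacent* if an arc joins them in either direction. Degrees, graph distances and components refer to this relation. The constants $c,C>0$ may change from line to line.

### 3.1. The law of large numbers

We need a version of the weak law of Ceyhan et al. (2021) that allows arbitrary densities and permuted labels. The proof uses the standard local limit method (Penrose and Yukich, 2003).

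**Lemma 1.** *There is a nondecreasing $g_d:[0,\infty)\to[0,1]$, with $g_d(0)=0$, such that for all densities, $\Gamma_{n,m}/n\to G_d(r;f_X,f_Y)$ and $\Gamma^\pi_{n,m}/n\to g_d(r)$ in probability.*

**Proof.** For a cube $Q$, let $\Gamma_Q$ be the domination number of the subdigraph induced by the $X$-points in $Q$. Let $\beta_Q$ count those points that have an in-neighbor outside $Q$. For any tiling by cubes,

$$\sum_Q(\Gamma_Q-\beta_Q)_+\le\Gamma_{n,m}\le\sum_Q\Gamma_Q. \tag{2}$$

First let the two classes be Poisson processes on $\mathbf R^d$ with intensities $a>0$ and $b\ge0$. By subadditivity, $E\Gamma_Q/(a|Q|)$ converges as $Q$ grows. By scaling, the limit is a function $g_d(b/a)$. It is nondecreasing because additional $Y$-points only delete arcs, and clearly $g_d(0)=0$. If $b>0$, the mean in-degree is finite, so $E\beta_Q=o(|Q|)$.

Now dilate the samples by $n^{1/d}$ and tile by cubes of fixed side. Share each term of (2) equally among the $X$-points in its cube, obtaining scores in $[0,1]$. In the lower bound, discard the scores of points at which $f_Y=0$.

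By Lebesgue's differentiation theorem, bounded windows around $X_1$ and $X_2$ converge in total variation to two independent Poisson configurations. Each has intensities $f_X(u)$ and $rf_Y(u)$, with its own $u$ drawn from $f_X$. The positions of the two points in their cubes become independent and uniform.

The variable $\Gamma_Q$ is determined by a bounded window. When $f_Y(u)>0$, so is $\beta_Q$, up to an arbitrarily small probability. Indeed, an arc of length greater than $s$ into $Q$ forces a $Y$-free ball of radius $s$ within distance $2s$ of $Q$, and the limiting probability of this tends to zero as $s\to\infty$.

Thus the means of the scores converge and their covariances vanish. Both bounds, divided by $n$, converge in probability to the integrals of the corresponding Poisson means. Letting the side of the cubes grow proves the first assertion, by dominated convergence.

After permutation, any bounded number of labels are asymptotically independent. The same argument applies with local intensities $f$ and $rf$, where $f=(f_X+rf_Y)/(1+r)$. □

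From now on, volume is normalized so that a ball $B(x,t)$ has volume $t^d$. We work on a flat torus $\mathbf T$ of side $L$, with Poisson $X$- and $Y$-points of intensities $a$ and $1$. Put $\gamma_{d,L}(a)=E\Gamma/|\mathbf T|$. Passing from a cube to the torus changes an expected $o(L^d)$ arcs, and each changes $\Gamma$ by at most one. Hence

$$\gamma_{d,L}(a)\to\gamma_d(a)\equiv a\,g_d(1/a)\quad\text{as }L\to\infty,$$

where $\gamma_d(0)=0$. Note that $\gamma_d(a)/a$ is nonincreasing.

For a function of the $X$-configuration $\omega$, write $\nabla_x\phi(\omega)=\phi(\omega+x)-\phi(\omega)$, and put $\Delta=\nabla_0\Gamma$. Termwise differentiation of the Poisson series gives

$$\gamma_{d,L}'=E\Delta,\qquad\gamma_{d,L}''=\int E\nabla_x\Delta\,dx,\qquad\gamma_{d,L}'''=\iint E\nabla_x\nabla_y\Delta\,dx\,dy. \tag{3}$$

Whenever we refer to the vertex $0$, it has been added to the $X$-process. Clearly $|\Delta|\le1+\deg(0)$.

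The set of locations adjacent to $z$ is

$$A(z)=\{x:|x-z|<R(z)\}\cup\{x:|x-z|<R(x)\}.$$

The volume of the first set has $p$th moment at most $p!$. So does that of the second, because the probability that $p$ balls of volumes $v_1,\dots,v_p$ are all $Y$-free is at most $e^{-\max v_i}$. Therefore

$$E|A(0)|^p\le2^pp!. \tag{4}$$

Given the $Y$-points, $\deg(0)$ is Poisson with mean $a|A(0)|$. Its moments are thus bounded independently of $d$ and $L$.

### 3.2. The limiting tree

Give a root $z$ an exponential *label* $V(z)$ of mean one. Independently, attach *candidates* to it at lengths $t$ forming a Poisson process of rate $a$ on $(0,\infty)$. Repeat this independently at every candidate.

A candidate $z'$ at length $t$ is an *out-child* of $z$, with an arc $z\to z'$, if $t<V(z)$. It is an *in-child*, with an arc $z'\to z$, if $t<V(z')$. It may be both. The root and its descendants through children form a locally finite tree $\mathcal T_a$. The children of a vertex with label $v$ have lengths and labels $(t,w)$ of Poisson intensity $ae^{-w}\,dt\,dw$ on $\{t<v\vee w\}$.

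Consider first a finite tree. For the subtree at $z$, let $\xi_1$ be the least size of a dominating set containing $z$. Let $\xi_2$ be the least size of any dominating set, and $\xi_3$ the least size when $z$ need not be dominated. Since $\xi_3\le\xi_2\le\xi_1\le\xi_3+1$, there are three *states*:

$$\mathsf F:\ \xi_1=\xi_2=\xi_3,\qquad\mathsf N:\ \xi_1-1=\xi_2=\xi_3,\qquad\mathsf D:\ \xi_1=\xi_2=\xi_3+1.$$

Let $\Sigma$ be the sum of $\xi_2$ over the children of $z$, and let $j$ be the number of out-children in state $\mathsf D$. Then $\xi_1=\Sigma+1-j$ and $\xi_3=\min(\xi_1,\Sigma)$. An in-child can dominate $z$ at no extra cost exactly when its state is $\mathsf F$ or $\mathsf D$. So $z$ has state $\mathsf F$ if $j\ge1$. If $j=0$, it has state $\mathsf N$ when some in-child has state $\mathsf F$ or $\mathsf D$, and state $\mathsf D$ otherwise. The cost of adding $z$ is

$$\xi_2-\Sigma=I_{\{z\text{ has state }\mathsf D\}}-(j-1)_+. \tag{5}$$

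On $\mathcal T_a$, we give a vertex a *mark* when it can be derived by finitely many applications of these rules:

- $\mathsf F$, if some out-child is marked $\mathsf D$;
- $\mathsf S$, if it is marked $\mathsf F$, or some in-child is marked $\mathsf F$ or $\mathsf D$;
- $\mathsf N$, if all out-children are marked $\mathsf S$ and some in-child is marked $\mathsf F$ or $\mathsf D$;
- $\mathsf D$, if all out-children are marked $\mathsf S$ and all in-children are marked $\mathsf N$.

Cut the tree at any sufficiently large depth and assign arbitrary states there. By induction on the derivation, a mark $\mathsf F$, $\mathsf N$ or $\mathsf D$ gives the correct state, and a mark $\mathsf S$ excludes state $\mathsf D$. In particular, the marks $\mathsf F,\mathsf N,\mathsf D$ are mutually exclusive, as are $\mathsf S$ and $\mathsf D$. Each of $\mathsf F$ and $\mathsf N$ implies $\mathsf S$.

**Lemma 2.** *If $0<a\le2$, then almost surely every vertex of $\mathcal T_a$ is marked $\mathsf F$, $\mathsf N$ or $\mathsf D$. The root is marked $\mathsf D$ with probability $(k-1)/a$, where $k$ solves (1).*

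**Proof.** Given root label $v$, let $F(v),N(v),D(v)$ be the probabilities of these three marks, and let $U(v)$ be the probability of not being marked $\mathsf S$. Write $\langle\phi\rangle=a\int_0^\infty\phi(w)e^{-w}dw$, and set

$$\mu=\langle D\rangle>0,\qquad\nu=\langle U\rangle,\qquad\epsilon=\nu-\mu\ge0.$$

Poisson thinning gives

$$\begin{aligned}F(v)&=1-e^{-\mu v},&U(v)&=\exp\{-\langle(v\vee w)D\rangle-\langle wF\rangle\},\\N(v)&=e^{-\nu v}-e^{-\epsilon v}U(v),\quad&D(v)&=\exp\{-\langle(v\vee w)U\rangle-\langle w(1-U-N)\rangle\}.\end{aligned} \tag{6}$$

In the formula for $N$, the first term is the probability that all out-children are marked $\mathsf S$. The second is the probability that, in addition, no in-child is marked $\mathsf F$ or $\mathsf D$.

Suppose that $\epsilon>0$. Define

$$p_1=ae^{-w}U,\quad p_0=ae^{-w}D,\quad h=p_1-p_0,\quad\ell=\log(U/D),\quad\lambda=h/\ell.$$

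By (6),

$$\ell(v)=\beta+\int(v\vee w)h(w)\,dw,\qquad\beta\equiv\langle w(1-U-N-F)\rangle\ge0. \tag{7}$$

In particular, $\ell>0$ and $\ell(v)\ge\epsilon v$. Since $(1-e^{-t})/t$ is decreasing, it follows that $p_1(w)(1-e^{-\epsilon w})\ge\epsilon w\lambda(w)$. Put $I=a(1+\mu)^{-2}-a(1+\nu)^{-2}$. Substituting (6) into the definition of $\beta$ gives

$$\beta=I-\int wp_1(w)(1-e^{-\epsilon w})\,dw\le I-\epsilon\int w^2\lambda. \tag{8}$$

Let $W,W'$ be independent with density $h/\epsilon$. Let $\Xi$ be their distribution function evaluated at $W$. Then $\Xi$ is uniform on $[0,1]$, and $E(W\vee W')=2E(W\Xi)$. Integrating (7) against $h/\epsilon^2$ yields

$$\int\frac{h^2}{\epsilon^2\lambda}=\frac\beta\epsilon+2E(W\Xi).$$

Combine this with (8). For every $t>0$, the arithmetic–geometric mean and Cauchy–Schwarz inequalities give

$$\begin{aligned}\frac I\epsilon+t^2\int\lambda&\ge\int\Big(\frac{h^2}{\epsilon^2\lambda}+(w^2+t^2)\lambda\Big)-2E(W\Xi)\\&\ge2E\big(\sqrt{W^2+t^2}-W\Xi\big)\ge2tE\sqrt{1-\Xi^2}=\frac{\pi t}2.\end{aligned}$$

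Optimizing over $t$, we obtain $(I/\epsilon)\int\lambda\ge\pi^2/16$.

On the other hand, $\lambda=\int_0^1p_1^sp_0^{1-s}ds$, so Hölder's inequality gives

$$\int\lambda\le\int_0^1\nu^s\mu^{1-s}ds=\frac{\epsilon}{\log(\nu/\mu)}.$$

Also, since $2z/(1+z)^3\le8/27$,

$$I=\int_\mu^\nu\frac{2a}{(1+z)^3}\,dz\le\frac{8a}{27}\log\frac\nu\mu.$$

Therefore $a\ge27\pi^2/128>2$, a contradiction. Hence $\epsilon=0$ and $U=D$. Now (7) gives $\beta=0$, so $F+N+D=1$.

It remains to find $\mu$. Put $k=1+\mu$ and $z(v)=v+\langle(v\vee w)D\rangle$. Then $z'(0)=1$, while $z'(v)\to k$ and $z(v)-kv\to0$ as $v\to\infty$. Since $\langle wF\rangle=a(1-k^{-2})$,

$$z''=ae^{-v}D(v)=ae^{-a(1-k^{-2})}e^{-z}. \tag{9}$$

Thus $z'''=-z'z''$. Integrating twice,

$$z''=\frac{k^2-z'^2}2,\qquad\frac{k-z'}{k+z'}=\frac{k-1}{k+1}e^{-kv}.$$

Consequently $e^{kv}z''(v)\to2k^2(k-1)/(k+1)$, and comparison with (9) gives (1). The solution is unique because the left side of (1) increases in $k$ and the right side decreases. □

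Given root label $v$, the number $j$ is Poisson with mean $\mu v$. Hence $Ej=\mu$ and $P(j\ge1)=\mu/k$, and the expectation of (5) at the root is $\mu/a-\mu^2/k$. Define

$$\gamma_\infty(a)=2(k-1)-2\log\frac{2k}{k+1}+a\Big(1-\frac1k\Big)^2,\qquad0\le a\le2. \tag{10}$$

**Lemma 3.** *We have $\gamma_\infty(0)=0$, $\gamma_\infty'=\mu/a-\mu^2/k$, and $\gamma_\infty''<0$ on $[0,2]$. Moreover,*

$$\gamma_\infty'(1)>0.277,\qquad\gamma_\infty(1)-\gamma_\infty'(1)>0.269,\qquad\gamma_\infty(2)<0.714. \tag{11}$$

**Proof.** Put $s=1-k^{-2}$. The partial derivative of (10) in $k$ is

$$\Pi=2-\frac2{k(k+1)}+\frac{2a\mu}{k^3},$$

which exceeds $1$ for $a>0$. Logarithmic differentiation of (1) gives $k'=\mu(1-as)/(a\Pi)$. Hence

$$\gamma_\infty'=\frac{\mu^2}{k^2}+\Pi k'=\frac\mu a-\frac{\mu^2}k,\qquad\gamma_\infty''=\frac\mu{a^2}\Big(\frac{(1-as)^2}\Pi-1\Big).$$

The last expression is negative because $0<as<2$, and it tends to $-3/2$ as $a\to0$. Substitution in (1) shows that $1.385<k<1.386$ at $a=1$, and $1.428<k<1.429$ at $a=2$. These bounds give (11). □

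### 3.3. A reduction that makes the tree subcritical

In a digraph, call a vertex of degree one a *leaf*. Call a vertex *forced* if it is not a leaf and has a leaf as an out-neighbor. Call it *served* if it is dominated by a forced vertex. An arc is *residual* if its head is not served. The components formed by the residual arcs are the *residual components*.

If a dominating set omits a forced vertex, it contains that vertex's leaf, and exchanging the two preserves domination. So some minimum dominating set contains all forced vertices. It follows that

$$\Gamma(H)=\sum_{\mathcal C}\operatorname{cost}(\mathcal C), \tag{12}$$

where the sum is over residual components. A forced vertex is a component of cost one. The cost of any other component is the least number of its vertices that dominate its unserved vertices.

On $\mathcal T_a$ we use a version that looks only at descendants. A vertex has *type 0* if it has a childless out-child. Otherwise it has *type 1* if it has an in-child of type 0, and *type 2* if it does not. An arc is *kept* if its head has type 2 and its tail does not have type 0.

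Away from the root, type 0 implies forced and type 1 implies served. So every residual arc between nonroot vertices is kept, whatever else is attached to the root. Let $\mathcal T_a^*$ consist of the root, its children, and all descendants joined to those children by paths of kept arcs.

**Lemma 4.** *There is $a_1\in(1,2)$ such that $P(|\mathcal T_a^*|>t)\le Ce^{-ct}$ for all $a\le a_1$ and $t>0$.*

**Proof.** A vertex with label $w$ is childless with probability $e^{-a(w+e^{-w})}$. Put

$$\mu_1=a\int_0^1(ye^{-y})^a\,dy,\qquad\kappa=1+\mu_1,\qquad\theta=a/\kappa^2,\qquad q=e^{\theta-a}.$$

For a vertex with label $v$, the numbers of childless out-children and of type 0 in-children are independent Poisson variables with means $\mu_1v$ and $a-\theta$. So, per unit length, candidates of types 2 and 1 have label intensities

$$aqe^{-\kappa w}dw\qquad\text{and}\qquad a(1-q)e^{-\kappa w}dw. \tag{13}$$

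Conditioning a vertex to have type 1 or type 2 affects its children of these types only by deleting the childless out-children. Restore those independently. The descendants along kept arcs are then dominated by a multitype Poisson branching process.

Relative to (13), the mean operator $K$ of this process has a symmetric kernel. It equals $v\vee w$ between two vertices of type 2. It equals the label of the type 1 vertex when the types differ, and zero between two vertices of type 1.

The maximum of two independent standard exponential variables has second moment $7/2$. So the nonzero diagonal block and the off-diagonal block have Hilbert–Schmidt norms $\sqrt{7/2}\,q\theta$ and $\sqrt{2q(1-q)}\,\theta$. Consequently $\|K\|<1$ whenever

$$\Psi(a,\mu_1)\equiv1.871\,q\theta+2q(1-q)\theta^2<1.$$

If $a\le1/2$, then $\Psi\le0.9355q+q(1-q)/2\le0.9355$. For $a\le1$, the bound $ye^{-y}\le e^{-1}$ gives $\mu_1\ge ae^{1-a}(1-2/e)$. Hence $\mu_1\ge0.2$ on $[0.5,0.85]$, and $\mu_1\ge0.26$ on $[0.85,1]$. In the range $a\le1$, $\mu_1\ge0.2$, the function $\Psi$ increases in its first argument and decreases in its second. Finally,

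$$\Psi(0.85,0.2)<0.98,\qquad\Psi(1,0.26)<0.99.$$

By continuity, $\|K\|$ is bounded away from $1$ on $(0,a_1]$ for some $a_1>1$.

Let $\psi=\sum_{i\ge0}K^i(1+v)$. Then $K\psi=\psi-(1+v)$, and Cauchy–Schwarz gives $\psi\le C(1+v)$. For a sufficiently small absolute constant $s>0$,

$$s+K(e^{2s\psi}-1)\le s+2sK\psi+Cs^2(1+v)\le2s\psi.$$

By induction on generations, the total progeny $T$ of an individual satisfies $Ee^{sT}\le e^{2s\psi}$. Averaging over the children and the label of the root, with $s$ decreased if necessary, bounds $Ee^{s|\mathcal T_a^*|}$ uniformly. □

### 3.4. From the tree to finite dimension

Let $d$ be large, $L\ge d^5$ and $a\le8$. Put $M=d^2$ and $\rho=M^{1/d}$, so that $\rho\to1$. Call an arc *short* if its length is less than $\rho$, and *long* otherwise. A *hole* is a location at distance at least $\rho$ from all $Y$-points.

Every point of a long arc, viewed as a segment, is within $\rho$ of a hole. A net of mesh $\rho/d$ shows that, for any fixed set of diameter at most $d^5$,

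$$P(\text{the set contains a hole})\le d^{Cd}e^{-M(1-1/d)^d}\le e^{-cd^2}. \tag{14}$$

We explore the configuration from the origin. To *open* an $X$-point $z$ is to reveal both processes in $B(z,\rho)$. The origin and all revealed points are *known*. A known point is *separated* if it is at distance at least $1/2$ from every other known point.

When opening $z$, fill the previously revealed part of $B(z,\rho)$ with independent auxiliary Poisson points. Together with the new points, these form a full Poisson sample that is independent of the past. Assign each of its points $z'$ the length $|z-z'|^d$, and add independent auxiliary data for lengths at least $M$. The least $Y$-length and the $X$-lengths are then distributed exactly as the label and the candidate lengths of a vertex of $\mathcal T_a$.

Call the opening *clean* if the following conditions hold:

- No auxiliary point lies in $B(z,\rho)$.
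- Every new point is at distance at least $1/2$ from $z$, and at least $\rho$ from every other known point, new or old.
- The label is less than $M$, and no candidate of length at least $M$ is a child.

Two balls of radius $\rho$ whose centers are at least $1/2$ apart intersect in volume at most $(\rho^2-1/16)^{d/2}\le e^{-cd}$. Suppose that $z$ is separated and that $n_0$ points are known. Counting the expected numbers of offending points and pairs gives

$$P(\text{not clean}\mid\text{past})\le C\{(n_0+M)e^{-cd}+2^{-d}+e^{-M}\}\le n_0e^{-c'd}. \tag{15}$$

Clean openings preserve separation and produce separated points. As long as they continue, a point they produce has no neighbors within $\rho$ except its parent and the points found by opening it. So the short arcs among its descendants agree with those of the tree.

**Proof of Theorem 3.** Fix a depth $t$, and open all $X$-points through generation $t$. With probability tending to one, the number of points involved is polynomial in $d$. By (14) and (15), the graph ball of radius $t$ about $0$ agrees with the first $t$ generations of $\mathcal T_a$ with probability tending to one, uniformly in $L\ge d^5$.

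Suppose that this ball is a tree, with $t\ge2$. Fix a set $\sigma$ of vertices at graph distance at least $t$ that dominates all vertices at distance greater than $t$. Extend $\sigma$ as cheaply as possible to a dominating set, using vertices of the ball. Minimizing the total size over $\sigma$ gives the domination number, both with and without the vertex $0$.

The extension problem obeys the recursion of Section 3.2. A vertex at depth $t$ has state $\mathsf F$ if it belongs to $\sigma$, state $\mathsf N$ if it is otherwise dominated by $\sigma$, and state $\mathsf D$ in the remaining case. If the marks of the root's children have derivations that stay above depth $t$, then (5) has the same value for every $\sigma$. That value is therefore $\Delta$.

For $a\le2$, Lemma 2 shows that this occurs with probability tending to one as $d\to\infty$ and then $t\to\infty$. Since $\Delta$ is bounded in $L^2$, (3) and Lemma 3 give $\gamma_{d,L}'(a)\to\gamma_\infty'(a)$, boundedly and uniformly in $L\ge d^5$. Integrating gives $\gamma_d\to\gamma_\infty$ on $[0,2]$, which is Theorem 3. □

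For Theorem 2 we must also control what happens when the coupling fails. Let $\mathcal C(x)$ be the residual component of $x$.

**Lemma 5.** *For each $p$ there is $C_p$ such that $E|\mathcal C(0)|^p\le C_p$ for all sufficiently large $d$, all $L\ge d^5$ and all $a\le a_1$. For each fixed $d$ there is $a(d)>0$ such that each moment of $|\mathcal C(0)|$ is bounded uniformly in $a\le a(d)$ and large $L$.*

**Proof.** *Step 1: repeated attempts at coupling.* Let $\mathcal C'(x)$ be the residual component of $x$ computed in the digraph of short arcs. We explore in at most $J=\lceil\sqrt d\rceil$ rounds, stopping at the first success.

In the first round, explore the copy of $\mathcal T_a^*$ rooted at $0$. To decide which children of a member belong to it, it suffices to open four generations of candidates below that member. The round fails, and stops, at the first opening that is not clean. If there is none, it succeeds.

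Each later round has three stages.

1. Open all currently known, unopened $X$-points. The round fails if a new point is not separated.
2. Open, one at a time, the $X$-points found in stage 1.
3. For each $X$-point found in stage 2, explore the copy of $\mathcal T_a^*$ rooted there.

In stages 2 and 3, the round fails at the first opening that is not clean. It succeeds if all three stages are completed.

After a success, take the $X$-points known at the end of stage 2 together with the explored copies of $\mathcal T_a^*$. In the first round, take just the one copy. This set is closed under residual arcs of the short digraph. Indeed, it contains all short neighbors of the points opened before stage 3 and of the roots, and residual arcs between nonroot vertices of a copy are kept. So it contains $\mathcal C'(0)$.

Abandon the entire procedure if an opening reveals more than $10M$ points, or if an explored copy of $\mathcal T_a^*$ exceeds $M$ vertices. Unless this happens, a round multiplies the number of known points by at most $d^{20}$, and extends their range by at most $(M+7)\rho$. At all times, therefore, at most $d^{20J}=e^{o(d)}$ points are known, and they lie in $B(0,d^3)$.

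By Lemma 4 and Poisson tail bounds, the procedure is abandoned with probability at most $e^{-cd^2}$. Given the past, stage 1 fails with probability at most $Cd^{20J}M2^{-d}$. Together with (15), this bounds the conditional failure probability of each round by $e^{-cd}$. If $E_0$ is the event that no round succeeds, then

$$P(E_0)\le e^{-cd^{3/2}}, \tag{16}$$

and, for large $d$,

$$E\big(|\mathcal C'(0)|^p;E_0^c\big)\le E|\mathcal T_a^*|^p+\sum_{j=2}^Jd^{20jp}e^{-c(j-1)d}\le C_p. \tag{17}$$

*Step 2: a crude bound for the exceptional event.* A *defect* is either a hole or an $X$-point $x$ with $\mathcal C'(x)\not\subset B(x,d^3)$. Being a defect depends only on the configuration within distance $2d^3$. If there is no defect within $2d^3$ of a vertex $x$, then $\mathcal C(x)=\mathcal C'(x)\subset B(x,d^3)$.

Tile the torus by equal cubes of side between $\Lambda$ and $2\Lambda$, where $\Lambda=d^4$. Call a cube *bad* if a defect lies within $3d^3$ of it. Pairwise nontouching cubes are bad independently. By (14), (16) and the Mecke formula (Last and Penrose, 2017, Ch. 4), a cube that does not touch the origin's cube is bad with probability at most $\eta=e^{-cd^{3/2}}$.

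Consider the origin's cube and all cubes met by the arcs of $\mathcal C(0)$. Choose a maximal pairwise nontouching subfamily that includes the origin's cube, and let $s$ be its size.

If $s\ge2$, the component lies in no ball of radius $d^3$. Each of its vertices is then within $2d^3$ of a defect, and each point of its arcs is within $3d^3$ of a defect. Thus all the chosen cubes are bad.

By maximality, the subfamily is connected when cubes are joined whose indices differ by at most $3$ in each coordinate. There are at most $(e7^d)^s$ such families. Moreover, $\mathcal C(0)$ lies in a fixed region, depending only on $s$, whose expected number of $X$-points is at most $(40s\Lambda\sqrt d)^d$. By Cauchy–Schwarz,

$$E|\mathcal C(0)|^{2p}\le C_p\sum_{s\ge1}(40s\Lambda\sqrt d)^{2pd}\big((e7^d)^s\eta^{s-1}\big)^{1/2}. \tag{18}$$

For large $d$, this is at most $d^{C_pd}$.

Let $E_1$ be the union of $E_0$ and the event that a hole lies within $2d^3$ of $0$. Off $E_1$, we have $\mathcal C(0)=\mathcal C'(0)$, and (17) applies. On $E_1$, Cauchy–Schwarz gives

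$$E\big(|\mathcal C(0)|^p;E_1\big)\le e^{-cd^{3/2}}d^{C_pd}\to0.$$

This proves the first assertion.

*Step 3: fixed dimension.* Repeat Step 2 with a free parameter $\rho$ and $\Lambda=10\rho$. Take the defects to be all holes and all $X$-points, and call a cube bad if a defect lies within $\rho$ of it. Every cube met by an arc is bad. Choosing first $\rho$ large and then $a(d)$ small makes the probability $\eta$ of a bad cube satisfy $e7^d\eta<1$. The series (18) then converges for every $p$. □

### 3.5. Uniform smoothness

**Lemma 6.** *For all sufficiently large $d$ and all $L\ge d^5$,*

$$|\gamma_{d,L}'''(a)|\le Ca^{-1/2},\qquad0<a\le a_1,$$

*with $C$ absolute. For each fixed $d$ and large $L$, the same bound holds on $(0,a(d)]$ with $C$ depending on $d$.*

**Proof.** Fix the $Y$-points, so that adding an $X$-point changes no arcs among the others. In the digraph on $\omega+0$, let $\mathcal K$ be the union of the residual components that meet the graph ball of radius $4$ about $0$. Let $\mathcal W(\omega)$ consist of the vertices within graph distance $4$ of $\mathcal K$, and put

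$$Z(\omega)=\bigcup_{z\in\mathcal W(\omega)}A(z).$$

Adding or deleting a vertex can change which vertices are leaves, forced or served only within graph distances $1$, $2$ and $3$, respectively. It changes residual arcs only between vertices within distance $4$. By (12), $\Delta$ is therefore the difference between the costs carried by $\mathcal K$ with and without $0$. It also follows that adding or deleting a point that is neither in $\mathcal W$ nor adjacent to it changes none of $\mathcal W$, $Z$ and $\Delta$.

Consequently $\nabla_x\nabla_y\Delta(\omega)=0$ unless, after possibly exchanging $x$ and $y$,

$$x\in Z(\omega)\qquad\text{and}\qquad y\in Z(\omega)\cup Z(\omega+x).$$

In all cases,

$$|\nabla_x\nabla_y\Delta(\omega)|\le4(3+\deg(0))\le12\min\{|\mathcal W(\omega)|,|\mathcal W(\omega+x)|\}.$$

Let $N_{\mathcal W}$ count the vertices other than $0$ that are in $\mathcal W$ or adjacent to it. Every $x\in\omega$ with $x\in Z(\omega-x)$ is counted, by the deletion property above. Thus (3) and the Mecke formula give

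$$|\gamma_{d,L}'''(a)|\le24E\big(|\mathcal W||Z|^2\big)+\frac{24}aE\big(N_{\mathcal W}|\mathcal W||Z|\big). \tag{19}$$

To bound these moments, let $\mathcal R$ be a symmetric relation on vertices and $\phi\ge0$ a vertex score, both translation invariant. The Mecke formula and symmetry give

$$E\sum_{z\in\mathcal R(0)}\phi(z)^{2p}=E\big(|\mathcal R(0)|\phi(0)^{2p}\big).$$

By Jensen's inequality and $uv\le u^2+v^2$, it follows that

$$E\Big(\sum_{z\in\mathcal R(0)}\phi(z)\Big)^p\le E|\mathcal R(0)|^{2p-1}+E\big(|\mathcal R(0)|\phi(0)^{2p}\big). \tag{20}$$

Start with $\phi(z)=1+|A(z)|$. Sum it five times over the relation "equal or adjacent", once over "in the same residual component", and four more times over the first relation. The resulting score at $0$ dominates $N_{\mathcal W}$, $|\mathcal W|$ and $|Z|$. Its sixth moment is bounded, by repeated use of (20) and Cauchy–Schwarz, together with (4) and Lemma 5. Only finitely many moments from Lemma 5 are needed.

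Finally, $N_{\mathcal W}=0$ unless $0$ has a neighbor, which has probability at most $2a$. By Cauchy–Schwarz, the last expectation in (19) is at most $C\sqrt a$. □

By (3), $\gamma_{d,L}'(0)=1$ and $\gamma_{d,L}''(0)=-E|A(0)|\in[-2,-1+o(1)]$ as $L\to\infty$. By Lemma 6, the second derivatives are uniformly Hölder continuous with exponent $1/2$.

Apply the Arzelà–Ascoli theorem as $L\to\infty$. It shows that $\gamma_d$ is $C^2$ on the intervals of Lemma 6, with the same Hölder bound, and that $\gamma_d'(0)=1$ and $\gamma_d''(0)\in[-2,-1]$. Applying it again as $d\to\infty$, and using Theorem 3, gives

$$\gamma_d\to\gamma_\infty\quad\text{in }C^2[0,a_1]. \tag{21}$$

### 3.6. Proof of Theorem 2

Let $T_b(a)=\gamma_d(b)+\gamma_d'(b)(a-b)$ be the tangent at $b$. We first find $0<\bar b<\bar a\le2$ such that

$$-C\le\gamma_d''\le-c\ \text{ on }[0,\bar a],\qquad T_{\bar b}(a)-\gamma_d(a)\ge ca\ \text{ for }a\ge\bar a. \tag{22}$$

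*Large dimension.* Take $\bar b=1$ and $\bar a=a_1$. The first part of (22) follows from (21) and Lemma 3.

Since $\gamma_d(a)/a$ is monotone, its convergence to $\gamma_\infty(a)/a$ is uniform on $[a_1,2]$. Strict concavity of $\gamma_\infty$ gives the second part of (22) on that interval. Beyond it, (11) and (21) give, for large $d$,

$$T_1(a)/a\ge0.277+0.269/a.$$

For $2\le a\le10/3$, the right side is at least $0.3577$, whereas $\gamma_d(a)/a\le\gamma_d(2)/2<0.357$.

For larger $a$, form a dominating set from the vertices whose covering balls have volume greater than $\log4$, together with every vertex they leave undominated. The local convergence of Section 3.4 gives, for $a\le8$,

$$\limsup_{d\to\infty}\frac{\gamma_d(a)}a\le\frac14+\frac34e^{-a(1+\log4)/4}\le\frac14+\frac34e^{-0.596a}.$$

By monotonicity, this bound is uniform on $[10/3,8]$. It is strictly below $0.277+0.269/a$ there, since $a(0.75e^{-0.596a}-0.027)$ is decreasing on that interval and is less than $0.26$ at $a=10/3$. For $a\ge8$ and large $d$, we have $\gamma_d(a)/a\le\gamma_d(8)/8<0.26$.

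Thus (22) holds, with absolute constants, for all $d$ at least some $d_0$.

*The remaining dimensions.* For each $d<d_0$, choose $\bar a\le\min(a(d),1)$ so that $\gamma_d''\le-1/2$ on $[0,\bar a]$. For $a\ge\bar a$,

$$\gamma_d(a)/a\le\gamma_d(\bar a)/\bar a\le1-\bar a/4.$$

Choose $\bar b\in(0,\bar a)$ with $\gamma_d'(\bar b)\ge1-\bar a/8$. Concavity gives $T_{\bar b}(0)\ge0$, so (22) follows. There are finitely many such dimensions, so the constants can be taken to be absolute. Let $r_0$ be the largest of $1$ and the numbers $1/\bar b$.

*Conclusion.* In either case of the theorem, $b\equiv1/r\le\bar b$. We claim that

$$c\,\frac{(a-b)^2}{1+a}\le T_b(a)-\gamma_d(a)\le C\,\frac{(a-b)^2}{1+a}\quad(a\ge0),\qquad c\le\gamma_d'(b)\le1. \tag{23}$$

On $[0,\bar a]$, the first assertion follows from Taylor's theorem. For $a\ge\bar a$, concavity on $[0,\bar b]$ gives $T_{\bar b}(a)\le T_b(a)\le T_0(a)=a$. So $T_b(a)-\gamma_d(a)$ is comparable to $a$, as is $(a-b)^2/(1+a)$. Dividing $ca\le T_b(a)\le a$ by $a$ and letting $a\to\infty$ gives the bounds on $\gamma_d'(b)$.

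Since both densities integrate to one,

$$g_d(r)=r\gamma_d(b)=\int\big(T_b(0)\,rf_Y+\gamma_d'(b)f_X\big).$$

Using $g_d(0)=0$, we obtain

$$g_d(r)-G_d(r;f_X,f_Y)=\int_{\{f_Y>0\}}rf_Y\,(T_b-\gamma_d)\Big(\frac{f_X}{rf_Y}\Big)+\gamma_d'(b)\int_{\{f_Y=0\}}f_X.$$

At $a=f_X/(rf_Y)$,

$$rf_Y\,\frac{(a-b)^2}{1+a}=\frac{(f_X-f_Y)^2}{f_X+rf_Y},$$

and the right side equals $f_X$ where $f_Y=0$. Theorem 2 now follows from (23). □

## 4. Summary

In all sufficiently high dimensions, when the covered class is not the larger one, equal densities uniquely maximize the limiting domination number of the CCCD. The same holds in every dimension once the ratio of the sample sizes exceeds an absolute constant. In both cases the deficit is comparable to the Henze–Penrose divergence, and the test suggested by Wierman and Xiang (2008), calibrated by permutation, is consistent against all pairs of distinct densities. For $r\ge1/2$, the high-dimensional limit of $g_d(r)$ is explicit.

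We have not computed $d_0$ or $r_0$, and the proof would give large values. The inequality remains open for $r<1$ when $d\ge2$, and for $1\le r<r_0$ when $2\le d<d_0$. It would also be useful to know how far below $r=1/2$ the formula of Theorem 3 remains valid.
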